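\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\Vd}{V_{\rm det}}
\newcommand{\Vf}{V_{\rm full}}
\newcommand{\Vc}{V_{\rm com}}
\newcommand{\Vn}{V_{\rm free}}

\title{\bf When Should a Stackelberg Leader Be Deterministic?\\ Optimal Communication in Linear-Quadratic Games with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a linear-quadratic (LQ) leader-follower differential game in which the leader observes neither the state nor the follower's control. She may use a deterministic control, as in the model of Shi and Wang, or commit to a rule that reacts to unverifiable messages from the follower. For additive nondegenerate noise, convex costs and a controllability condition, we find the best such rule in any dimension, allowing side payments of mean zero. The follower's incentive constraints reduce exactly to his Riccati differential inequality. The leader's value is her full-information value plus the squared weighted distance from an explicit matrix function to the solution set of this inequality. A finite-dimensional linear rule with quadratic payments attains it, and no nonlinear or publicly randomized rule does better. We deduce necessary and sufficient conditions for a deterministic control to be optimal, and for the leader to lose nothing by not observing the state. With constant coefficients, positive definite running costs and Kalman rank conditions, payments are unnecessary in the long run. The optimal average cost is then the value of a semidefinite program, and it is strictly below that of the best deterministic control.

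\section{Introduction}

\subsection{Basic Notations}

Fix $T>0$. The space of symmetric $n\times n$ matrices is $\mathbb S^n$, and $|\cdot|$ is the Euclidean norm of a vector or matrix. The notation $R\gg0$ means uniform positive definiteness. The constant $C$ may change from line to line.

There are three independent sources of randomness: an $n$-dimensional Brownian motion $W$, a process $\theta$ (a public lottery), and a uniform random variable $\zeta$ (the follower's private lottery). Let $\mathcal F_t$ be generated by $W$ up to time $t$, and $\mathcal H_t$ by $\zeta$ and by $(W,\theta)$ up to time $t$. The spaces of square-integrable progressive processes are $L^2_{\mathcal F}$ and $L^2_{\mathcal H}$, and $\E_t=\E[\,\cdot\,|\mathcal H_t]$. We refer to the leader as ``she'' and to the follower as ``he''.

\subsection{Motivation}

{\bf Example 1.1} (Pension fund insurance problem)

In the example treated by Shi and Wang \cite[Section 3]{SW}, an employer (the leader) and a retail investor (the follower) contribute at rates $u_l$ and $u_f$ to a fund
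\begin{equation}\label{fund}
dF=(\mu F+u_f+u_l)dt+(\overline\sigma F+u_f)dW,\qquad F(0)=f_0.
\end{equation}
Their costs are
\begin{equation}\label{fundcost}
J_i=\E\Big[\int_0^Te^{-\beta t}(F^2+u_i^2)dt+e^{-\beta T}F(T)^2\Big],\qquad i=f,l.
\end{equation}
The investor's contribution is adapted, while the employer's is a deterministic function of time.

A natural reason for this restriction is that the employer cannot see the account. However, she can ask the investor about it, although he will misreport whenever that suits him. Is a deterministic schedule then the best she can do? If not, what is, and how much does she lose by not seeing the account? We return to this example in Section 3.

\subsection{Problem Formulation}

The state takes values in $\R^n$ and satisfies
\begin{equation}\label{state}
dx=(Ax+B_fu_f+B_lu_l)dt+\sigma dW,\qquad x(0)=x_0.
\end{equation}
For $i=f,l$ the costs are $J_i=\E[\int_0^T\ell_i(x,u_i)dt+\ip{G_ix(T)}{x(T)}]$, where
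\[
\ell_f=\ip{Q_fx}{x}+\ip{R_fu_f}{u_f},\qquad
\ell_l=\ip{Q_lx}{x}+2\ip{S_lx}{u_l}+\ip{R_lu_l}{u_l}.
\]
Put $M=B_fR_f^{-1}B_f^\top$. In the absence of noise, the follower's optimality system is
\begin{equation}\label{H}
\dot x=Ax-Mq+B_lu_l,\qquad -\dot q=A^\top q+Q_fx,\qquad q(T)=G_fx(T).
\end{equation}
We use the following assumptions.

\medskip
\noindent{\bf (A1)}\quad The coefficients are deterministic and Lipschitz in $t$. Moreover $Q_f,G_f,G_l\geq0$, $R_f\gg0$, and $\ell_l(x,u_l)\geq c_0|u_l|^2$ for some $c_0>0$.

\noindent{\bf (A2)}\quad The matrix $\sigma(t)$ is invertible for all $t\in[0,T]$.

\noindent{\bf (A3)}\quad For every $s<T$ and every $(x(s),q(s))\in\R^{2n}$, system \eqref{H} has a solution on $[s,T]$ for some $u_l\in L^2(s,T)$.
\medskip

The leader commits to a {\it protocol}. It specifies the law of $\theta$, a set of message paths $r(\cdot)$ with values in a measurable space, and two measurable maps
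\[
u_l(t)=\gamma(t,r,\theta),\qquad \pi=\pi(r,\theta)\in(-\infty,+\infty].
\]
Here $\gamma$ is nonanticipative and $\pi$ is a payment made by the follower. Neither map has access to $x$, $W$ or $u_f$.

A {\it strategy} of the follower is a pair $(r,u_f)$ of measurable nonanticipative functionals of $(W,\theta,\zeta)$. It is {\it admissible} if $u_l,u_f\in L^2_{\mathcal H}$ and $\E\pi^+<\infty$. It is an {\it $\varepsilon$-best response} if, in addition, $J_f+\E\pi$ is finite and within $\varepsilon$ of the infimum over admissible strategies. For $\varepsilon=0$ we say {\it best response}. Adding a constant to $\pi$ changes no incentives, so we may always arrange $\E\pi=0$ at the intended response. The leader's cost is $J_l$.

\medskip
{\bf Problem (P).} Determine
\[
\Vc=\lim_{\varepsilon\downarrow0}\ \inf\{J_l:\ \text{all protocols, all their $\varepsilon$-best responses}\},
\]
and find a protocol that attains this value.
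\medskip

We compare $\Vc$ with three other values. Let $\Vd$ and $\Vf$ be the leader's open-loop Stackelberg values when $u_l$ is deterministic \cite{SW} and when $u_l\in L^2_{\mathcal F}$ \cite{Yong}, respectively. The value without payments, with ties broken against the leader, is
\[
\Vn=\inf_{\text{protocols with }\pi=0}\ \lim_{\varepsilon\downarrow0}\ \sup\{J_l:\ \text{$\varepsilon$-best responses}\}.
\]
A deterministic control is a protocol, and $J_f$ is uniformly convex in $u_f$. Hence $\Vc\leq\Vn\leq\Vd$.

\subsection{Brief Historical Retrospect and Contributions of This Paper}

Yong \cite{Yong} studied the stochastic LQ Stackelberg game with a fully informed leader. Hu and Tang \cite{HT} treated LQ control with one deterministic and one random controller, and Shi and Wang \cite{SW} made the deterministic controller a leader. In these works the information of each player is fixed in advance.

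Letting the follower supply information turns the game into a mechanism design problem, with a persistent multidimensional hidden state and a hidden action. Doepke and Townsend \cite{DT} give recursive methods for hidden states and actions in discrete time. A common analytical method imposes first-order conditions and then checks monotonicity or curvature \cite{Wil,PST,ES,Cis}. This check can fail \cite{BL}, and the method then does not identify the optimum. Ma and Kumar \cite{MK} implement the social optimum for LQ Gaussian agents, whereas our leader has her own objective. Chen \cite{Chen} solves a dynamic delegation problem for an agent with state-independent preferences. Dai and Merotto \cite{DM} study when mediated communication is possible in static LQ games. We know of no earlier solution of Problem (P) that covers binding global incentive constraints.

Several ideas are borrowed. Using the follower's costate as a state variable is due to Kydland and Prescott \cite{KP}, and the deterministic Stackelberg Riccati equation is classical \cite{AB,FJL}. The link between nonnegative quadratic functionals and Riccati inequalities comes from Willems \cite{Willems} and from singular LQ theory \cite{CA}. Lies that preserve the law of the reports are used in \cite{RSV}, and ours are modelled on Kyle's insider \cite{Kyle}. That a long relationship can replace money is known for finite type spaces \cite{JS,ET}.

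Under (A1)--(A3), our contributions are the following.
\begin{itemize}
\item Every protocol, however nonlinear, induces at a best response a solution of the follower's Riccati inequality (Theorem \ref{nec}). Conversely, bounded solutions give explicit payments that deter all joint deviations in reports and actions (Theorem \ref{suf}).
\item Problem (P) is solved by a projection onto the solution set of this inequality. The optimal protocol is linear, with $n$ internal states (Theorem \ref{main}).
\item The cases $\Vc=\Vf$ and $\Vc=\Vd$ are characterized. If any protocol beats the deterministic equilibrium, then so does one that asks for a single real number at a single time (Theorem \ref{ends}).
\item Under the stationary assumption (A4) below, $\Vc$ and $\Vn$ have the same long-run average. It is given by a semidefinite program and is strictly less than that of $\Vd$ (Theorem \ref{long}).
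\end{itemize}

Section 2 treats the follower and then the leader. Section 3 discusses Example 1.1, and Section 4 concludes.

\section{Main Result}

\subsection{Problem of the Follower}

For $\Pi\in\mathbb S^n$ put
\[
\Ric(\Pi)=\Pi A+A^\top\Pi+Q_f-\Pi M\Pi .
\]
This map is concave in the matrix order. Let $P_f$ solve $\dot P_f+\Ric(P_f)=0$, $P_f(T)=G_f$. Set $\widetilde A=A-MP_f$ and $\Gamma=P_fB_l$, and let $\Phi(t,s)$ be the transition matrix of $\widetilde A$. By the usual completion of squares, the {\it best action} against a given $u_l\in L^2_{\mathcal H}$ is
\begin{equation}\label{best}
u_f=-R_f^{-1}B_f^\top q,\qquad q=P_fx+\varphi,\qquad
\varphi(s)=\E_s\int_s^T\Phi(t,s)^\top\Gamma(t)u_l(t)dt .
\end{equation}
The same substitution in \eqref{H} shows that (A3) is equivalent to
\[
\mathcal G(s):=\int_s^T\Phi(t,s)^\top\Gamma(t)\Gamma(t)^\top\Phi(t,s)dt>0\qquad\text{for all }s<T.
\]
It holds, for example, if $G_f>0$ and $B_l(t)$ is onto.

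For a square-integrable random vector $\xi$, write $\int_0^T\xi^\flat(s)dW(s)$ for its orthogonal projection onto the Wiener integrals. Since $W$ is an $\mathcal H$-Brownian motion, $(\E_t\xi)^\flat=\xi^\flat1_{[0,t]}$. For a process we write $\xi^\flat(t,s)=\xi(t)^\flat(s)$. Define the {\it sensitivity} of $u_l\in L^2_{\mathcal H}$ by
\begin{equation}\label{sens}
\Pi(s)=P_f(s)+\Big(\int_s^T\Phi(t,s)^\top\Gamma(t)u_l^\flat(t,s)dt\Big)\sigma(s)^{-1}.
\end{equation}
It satisfies $\|\Pi\|_{L^2}\leq C(1+\|u_l\|)$. Deterministic controls have sensitivity $P_f$.

Projecting \eqref{state} and \eqref{best} gives the following fact. Under the best action, $(\E x,\E q,\E u_l)$ solves \eqref{H} on $[0,T]$. For almost every $s$, the columns of $(x^\flat,q^\flat,u_l^\flat)(\cdot,s)$ solve \eqref{H} on $[s,T]$, with
\begin{equation}\label{layer}
x^\flat(s,s)=\sigma(s),\qquad q^\flat(s,s)=\Pi(s)\sigma(s).
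\end{equation}

Let $\mathcal D$ be the set of $\Pi\in L^2(0,T;\mathbb S^n)$ having a right-continuous version, locally of bounded variation on $(0,T]$, such that
\begin{equation}\label{RI}
d\Delta:=d\Pi+\Ric(\Pi)dt\geq0\quad\text{on }(0,T],\qquad \Pi(T)=G_f.
\end{equation}
Equivalently, with $\Pi(T)=G_f$,
\begin{equation}\label{RI2}
\Pi(t)-\Pi(s)+\int_s^t\Ric(\Pi)d\tau\geq0
\end{equation}
for all $s<t$ in a set of full measure containing $T$.

\begin{theorem}\label{nec}
Let (A1), (A2) hold. Take any sequence of protocols and $\varepsilon_j$-best responses to them, with $\varepsilon_j\to0$. If the sensitivities $\Pi_j$ of the resulting controls $u_l$ converge weakly in $L^2$ to $\Pi$, then $\Pi\in\mathcal D$. In particular, the sensitivity at any best response belongs to $\mathcal D$.
\end{theorem}

\begin{proof}
Keeping the messages and replacing $u_f$ by the best action leaves $u_l$ and $\pi$ unchanged and does not increase $J_f$. So we may assume \eqref{best}. Put
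\[
\mathcal Q(e,\delta)=\int_0^T\ell_f(e,\delta)dt+\ip{G_fe(T)}{e(T)},
\]
and let $\mathcal B$ be the associated symmetric bilinear form.

{\it Step 1. A lie that cannot be detected.} Fix deterministic $e_0\in H^1(0,T)$ with $e_0(0)=0$ and $\delta_0\in L^2(0,T)$. Put $m_0=\sigma^{-1}(Ae_0+B_f\delta_0-\dot e_0)$. Split $\zeta$ into a uniform variable $\zeta'$ and an independent standard normal variable $\eta$.

For $\lambda>0$, let $\widehat\eta(t)$ be the conditional mean of $\eta$ given the path of $W+\lambda\eta\int_0^\cdot m_0ds$ up to time $t$. Define
\[
m=\lambda(\eta-\widehat\eta)m_0,\qquad \delta=\lambda\eta\delta_0,\qquad
\widehat W=W+\int_0^\cdot m\,ds,
\]
and let $\dot e=Ae+B_f\delta-\sigma m$, $e(0)=0$. The process $\widehat W$ is the innovation process of this Kalman filter, so it is a Brownian motion in its own filtration. The family $(\widehat W,m,\delta,e)$ is centered Gaussian, $\mathcal H$-adapted and independent of $(\theta,\zeta')$.

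Let hats denote the $j$-th strategy and its outcome evaluated at $(\widehat W,\theta,\zeta')$. The follower may send $\widehat r$ and use $\widehat u_f+\delta$. His true state is then $\widehat x+e$. All hatted outcomes, including the payment, have their original joint law. This strategy is therefore admissible, and
\begin{equation}\label{dev}
\E\mathcal Q(e,\delta)+2\E\mathcal B\big((\widehat x,\widehat u_f),(e,\delta)\big)\geq-\varepsilon_j .
\end{equation}

{\it Step 2. The gain depends only on $\Pi_j$.} The conditional means of $e(t)$ and $\delta(t)$ given $(\widehat W,\theta,\zeta')$ are Wiener integrals of $\widehat W$. In \eqref{dev} we may thus replace $(\widehat x,\widehat u_f)$ by $(\widetilde x,-R_f^{-1}B_f^\top\widetilde q)$, where
\[
(\widetilde x,\widetilde q)(t)=\int_0^t(x^\flat,q^\flat)(t,s)d\widehat W(s).
\]
By \eqref{H} and \eqref{layer},
\[
d\widetilde q=-(A^\top\widetilde q+Q_f\widetilde x)dt+\Pi_j\sigma(dW+m\,dt),\qquad \widetilde q(T)=G_f\widetilde x(T).
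\]
It\^o's formula for $\ip{\widetilde q}{e}$ gives
\[
\E\mathcal B=\E\int_0^T\big[\ip{e}{\Pi_j\sigma m}-\ip{\widetilde q}{\sigma m}\big]dt .
\]
We have $\int\ip{\widetilde q}{\sigma m}dt=\int\ip{\widetilde q}{\sigma d\widehat W}-\int\ip{\widetilde q}{\sigma dW}$. The first integral on the right is a martingale in the filtration of $\widehat W$, and the second is an $\mathcal H$-martingale. Both have mean zero. Hence
\[
\E\mathcal Q(e,\delta)+2\E\int_0^T\ip{e}{\Pi_j\sigma m}dt\geq-\varepsilon_j .
\]
The law of $(e,\delta,m)$ does not depend on $j$, and $\E[me^\top]\in L^2(0,T)$. So we can let $j\to\infty$. Since $\E\widehat\eta(t)^2\leq\lambda^2\|m_0\|^2_{L^2}$, we have $(e,\delta,m)/\lambda\to\eta(e_0,\delta_0,m_0)$ in mean square as $\lambda\downarrow0$. Dividing by $\lambda^2$ yields
\begin{equation}\label{diss}
\mathcal Q(e_0,\delta_0)+2\int_0^T\ip{e_0}{\Pi(Ae_0+B_f\delta_0-\dot e_0)}dt\geq0 .
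\end{equation}

{\it Step 3. The Riccati inequality.} Take $\delta_0=0$ and $e_0=\chi(t)(v_1\cos\omega t+v_2\sin\omega t)$, with $\chi\in C_c^\infty(0,T)$. Divide \eqref{diss} by $\omega$ and let $\omega\to\infty$. The Riemann--Lebesgue lemma gives
\[
\int_0^T\chi^2\big[\ip{v_1}{\Pi v_2}-\ip{v_2}{\Pi v_1}\big]dt\leq0 .
\]
Exchanging $v_1$ and $v_2$ shows that $\Pi$ is symmetric almost everywhere.

Next take $e_0=\chi v$ with $\chi\in H^1$, $\chi(0)=0$, and $\delta_0=-R_f^{-1}B_f^\top\Pi e_0$. Since $v$ is arbitrary,
\[
\int_0^T\big[\chi^2\Ric(\Pi)-(\chi^2)'\Pi\big]dt+\chi(T)^2G_f\geq0 .
\]
Let $\chi$ run through piecewise linear approximations of $1_{(s,t)}$ or $1_{(s,T]}$, where $s,t$ are Lebesgue points of $\Pi$. This gives \eqref{RI2}.
\end{proof}

For the converse, let $\Pi\in\mathcal D$ be bounded. It then has bounded variation, and we put $\Pi(0)=\Pi(0+)$. The follower is asked to report his state, and may send any continuous path $r$. Given constants $\psi_0\in\R^n$ and $c\in\R$, the leader computes
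\begin{gather}
d\psi=-d\Delta\,r-\big[(A-M\Pi)^\top\psi+\Pi B_lu_l\big]dt,\qquad\psi(0)=\psi_0,\label{psi}\\
\pi=\int_{(0,T]}\ip{d\Delta\,r}{r}+\int_0^T\big[\ip{M\psi}{\psi}-2\ip{\psi}{B_lu_l}\big]dt-c.\label{pay}
\end{gather}
These are pathwise Stieltjes integrals. {\it Truthful play} means $r=x$ and $u_f=-R_f^{-1}B_f^\top(\Pi x+\psi)$.

\begin{theorem}\label{suf}
Let (A1) hold and let $\Pi\in\mathcal D$ be bounded. Let $r$ be continuous and $\mathcal H$-adapted, and let $u_l,u_f\in L^2_{\mathcal H}$. If $\psi(T)=0$ almost surely and $\E\pi^+<\infty$, then
\begin{equation}\label{score}
J_f+\E\pi=c_1+\E D,
\end{equation}
where $c_1=\ip{\Pi(0)x_0+2\psi_0}{x_0}+\int_0^T\tr(\sigma^\top\Pi\sigma)dt-c$ and
\[
D=\int_{(0,T]}\ip{d\Delta(x-r)}{x-r}+\int_0^T\big|R_f^{1/2}\big[u_f+R_f^{-1}B_f^\top(\Pi x+\psi)\big]\big|^2dt\geq0 .
\]
Thus, in any protocol with payment \eqref{pay} that ensures $\psi(T)=0$, truthful play is a best response whenever it is admissible.
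\end{theorem}

\begin{proof}
Put $V=\ip{\Pi x+2\psi}{x}$ and $N=2\int_0^\cdot\ip{\Pi x+\psi}{\sigma dW}$. It\^o's formula and \eqref{psi} give
\begin{align*}
dV+\ell_fdt={}&\ip{d\Delta\,x}{x-2r}+\big|R_f^{1/2}[u_f+R_f^{-1}B_f^\top(\Pi x+\psi)]\big|^2dt\\
&+\big[2\ip{\psi}{B_lu_l}-\ip{M\psi}{\psi}+\tr(\sigma^\top\Pi\sigma)\big]dt+dN .
\end{align*}
Since $V(T)=\ip{G_fx(T)}{x(T)}$, we obtain
\begin{equation}\label{path}
\mathcal Q(x,u_f)+\pi=c_1+D+N(T).
\end{equation}

It remains to show that $N$ is a true martingale. By Gronwall's lemma and the Cauchy--Schwarz inequality for $d\Delta$,
\[
\sup_t|\psi|^2\leq C\Big(1+\int_0^T|u_l|^2dt+\sup_t|x|^2+D\Big).
\]
Bounding $D$ by \eqref{path}, we get $\langle N\rangle(T)\leq\xi-aN(T)$ with $\xi$ integrable and $a>0$ constant. Hence
\[
\tfrac12\langle N\rangle(T)\leq\xi+\sup_t\big(-aN(t)-\tfrac12\langle N\rangle(t)\big).
\]
By the exponential martingale inequality, the supremum exceeds $b$ with probability at most $e^{-b/a^2}$. Therefore $\E\langle N\rangle(T)<\infty$, and \eqref{score} follows from \eqref{path}.
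\end{proof}

\begin{Remark}
For $\Pi=P_f$ we have $\Delta=0$, and \eqref{psi} is the follower's backward ordinary differential equation in \cite{SW}. Communication thus relaxes the Riccati equation of that paper to an inequality. The slack $\Delta$ is the follower's cost of lying.
\end{Remark}

\subsection{Problem of the Leader}

By \eqref{layer}, the response to a shock at time $s$ is a deterministic control problem on $[s,T]$ in which both $x(s)$ and $q(s)$ are prescribed. We solve this problem first. Put
\begin{gather*}
\mathbf A=\begin{pmatrix}A-B_lR_l^{-1}S_l&0\\0&A\end{pmatrix},\qquad
\mathbf B=\begin{pmatrix}B_lR_l^{-1}B_l^\top&-M\\-M&0\end{pmatrix},\\
\mathbf Q=\begin{pmatrix}Q_l-S_l^\top R_l^{-1}S_l&-Q_f\\-Q_f&0\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}G_l&-G_f\\-G_f&0\end{pmatrix},
\end{gather*}
and consider
\begin{equation}\label{big}
\dot{\mathbf P}+\mathbf P\mathbf A+\mathbf A^\top\mathbf P+\mathbf Q-\mathbf P\mathbf B\mathbf P=0,\quad
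\mathbf P(T)=\mathbf G,\quad
\mathbf P=:\begin{pmatrix}K&-L^\top\\-L&-\Sigma\end{pmatrix}.
\end{equation}

\begin{lemma}\label{det}
Let (A1), (A3) hold. Then \eqref{big} has a symmetric solution on $[0,T]$, with $K\geq0$ and with $\Sigma(s)>0$ for $s<T$. Among the solutions of \eqref{H} starting from $(x,q)$ at time $s<T$, the leader's least cost is
\begin{equation}\label{val}
\mathcal V(s;x,q)=\ip{Kx}{x}+|\Sigma^{-1/2}(q-Lx)|^2 .
\end{equation}
It is attained by the feedback
\begin{equation}\label{fb}
\overline u(t,x,q)=-R_l^{-1}\big[(B_l^\top K+S_l)x-B_l^\top L^\top\Sigma^{-1}(q-Lx)\big].
\end{equation}
\end{lemma}

\begin{proof}
Adjoin to \eqref{H} the equations
\begin{equation}\label{adj}
\begin{gathered}
-\dot y=A^\top y+Q_lx+S_l^\top u_l-Q_fp,\qquad \dot p=Ap+My,\\
u_l=-R_l^{-1}(B_l^\top y+S_lx),\qquad y(T)=G_lx(T)-G_fp(T).
\end{gathered}
\end{equation}
For $X=(x,p)$ and $Y=(y,-q)$ the whole system reads $\dot X=\mathbf AX-\mathbf BY$, $-\dot Y=\mathbf A^\top Y+\mathbf QX$, $Y(T)=\mathbf GX(T)$.

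Let $\mathcal C_s$ be the nonnegative bilinear form of the leader's cost on $[s,T]$. For any solution $(x',q',u_l')$ of \eqref{H}, differentiating $\ip{y}{x'}+\ip{p}{q'}$ gives
\begin{equation}\label{dual}
\mathcal C_s\big((x,u_l),(x',u_l')\big)=\ip{y(s)}{x'(s)}+\ip{p(s)}{q'(s)} .
\end{equation}

Suppose $X(s)=0$. By \eqref{dual} the cost is zero, so $u_l=0$ on $[s,T]$. Then $q=P_fx$ and $\dot x=\widetilde Ax$, so $x=q=0$. Now $(p,-y)$ solves the homogeneous version of \eqref{H} with $p(s)=0$, so it vanishes too. Hence the matrix solution with $X(T)=I$ has $X(s)$ invertible for every $s$. The matrix $\mathbf P=YX^{-1}$ solves \eqref{big} and is symmetric by uniqueness. In particular,
\[
y=Kx-L^\top p,\qquad q=Lx+\Sigma p,
\]
and by \eqref{dual} the cost is $\ip{Kx}{x}+\ip{\Sigma p}{p}$, evaluated at $s$. So $K,\Sigma\geq0$.

If $x(s)=0$ and $\Sigma(s)p(s)=0$, the left side of \eqref{dual} vanishes for all $(x',q',u_l')$ by Cauchy--Schwarz. Then (A3) gives $p(s)=0$. Thus $\Sigma(s)>0$, and a solution of \eqref{H}, \eqref{adj} passes through every $(s,x,q)$. By \eqref{dual} it is $\mathcal C_s$-orthogonal to all variations with zero initial data, so it is optimal. Substituting $p=\Sigma^{-1}(q-Lx)$ gives \eqref{val} and \eqref{fb}.
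\end{proof}

Define the loss
\[
\mathcal L(\Pi)=\int_0^T|\Sigma^{-1/2}(\Pi-L)\sigma|^2dt\in[0,\infty].
\]
Let $u_l\in L^2_{\mathcal H}$ have sensitivity $\Pi$, and let the follower take the best action. The leader's cost is a nonnegative quadratic form with deterministic coefficients. It is therefore at least the cost of the mean plus the cost of the projection onto Wiener integrals. By \eqref{layer} and Lemma \ref{det},
\[
J_l\geq\ip{K(0)x_0}{x_0}+\int_0^T\tr(\sigma^\top K\sigma)dt+\mathcal L(\Pi).
\]
A fully informed leader attains equality with $\Pi=L$. She takes $u_l=\E u_l+\int u_l^\flat dW$, where $\E u_l$ is optimal from $(0,x_0,L(0)x_0)$ and $u_l^\flat(\cdot,s)$ is optimal from $(s,\sigma(s),L(s)\sigma(s))$. Consequently
\begin{equation}\label{lower}
\Vf=\ip{K(0)x_0}{x_0}+\int_0^T\tr(\sigma^\top K\sigma)dt,\qquad J_l\geq\Vf+\mathcal L(\Pi).
\end{equation}

\begin{lemma}\label{proj}
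Let (A1)--(A3) hold. Then $\mathcal L$ has a unique minimizer $\Pi^*$ on $\mathcal D$. Its loss is finite, and $\Pi^*$ is bounded.
\end{lemma}

\begin{proof}
By \eqref{RI2}, the set $\mathcal D$ is convex and closed in $L^2$. The functional $\mathcal L$ is strictly convex, coercive and lower semicontinuous. Also $P_f\in\mathcal D$, and $\mathcal L(P_f)<\infty$ by \eqref{lower} with $u_l=0$. So $\Pi^*$ exists and is unique.

Put $U=P_f-\Pi^*$. Then \eqref{RI} becomes
\begin{equation}\label{U}
-dU=(U\widetilde A+\widetilde A^\top U)dt+d\Xi,\quad U(T)=0,\quad d\Xi:=d\Delta+UMU\,dt\geq0 .
\end{equation}
Hence $U(s)\geq\Phi(h,s)^\top U(h)\Phi(h,s)\geq0$ for $0<s\leq h$, and
\begin{equation}\label{mono}
|U(h)|\leq C\tr U(s),\qquad 0<s\leq h\leq T.
\end{equation}
It therefore suffices to bound $U(h)$ as $h\downarrow0$.

By \eqref{mono} and $U\in L^2$, we have $h|U(h)|\leq C\sqrt h$. For small $h$, the solution of
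\[
-\dot U_h=U_h\widetilde A+\widetilde A^\top U_h+U_hMU_h,\qquad U_h(h)=U(h),
\]
thus exists on $[0,h]$ and satisfies $|U_h-U(h)|\leq C\sqrt h\,|U(h)|$. Replacing $U$ by $U_h$ on $(0,h)$ gives another element of $\mathcal D$. Write $(X,X')_t=\tr(\sigma^\top X^\top\Sigma^{-1}X'\sigma)$, with coefficients taken at time $t$, and $U^\circ=P_f-L$. The first-order condition for $\Pi^*$ is
\[
\int_0^h(U-U^\circ,U-U_h)_t\,dt\leq0 .
\]

Put $Y=U-U^\circ(0)$, $I(h)=\int_0^hYdt$ and $f(h)=\int_0^h(Y,Y)_0dt$. The inner product and $U^\circ$ are Lipschitz near $0$. Also $1+|Y(h)|\leq C(1+|Y(s)|)$ for $s\leq h$, by \eqref{mono}. Freezing the coefficients at $0$ therefore gives
\[
f(h)-(I(h),Y(h))_0\leq C\sqrt h\,(f(h)+h).
\]
Let $g(h)=h^{-2}(I(h),I(h))_0$. Since $f\geq hg$ and $I'=Y$, for almost all small $h$ we get
\[
g'(h)=2h^{-2}(I,Y)_0-2h^{-1}g\geq-Ch^{-1/2}(1+g).
\]
As $h^{-1/2}$ is integrable, $g$ stays bounded as $h\downarrow0$. Averaging \eqref{mono} over $s\in(0,h)$ gives $|U(h)|\leq C(1+\sqrt{g(h)})$.
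\end{proof}

We can now solve Problem (P).

\begin{theorem}\label{main}
Let (A1)--(A3) hold. Then
\begin{equation}\label{formula}
\boxed{\ \Vc=\Vf+\min_{\Pi\in\mathcal D}\int_0^T\big|\Sigma^{-1/2}(\Pi-L)\sigma\big|^2dt .\ }
\end{equation}
An optimal protocol is given by \eqref{psi}, \eqref{pay} with $\Pi=\Pi^*$, $\psi_0=(L(0)-\Pi^*(0))x_0$, and
\begin{equation}\label{opt}
u_l(t)=\overline u\big(t,r(t),\Pi^*(t)r(t)+\psi(t)\big),\qquad t<T .
\end{equation}
Reports for which $u_l\notin L^2(0,T)$ or $\psi(T)\neq0$ are forbidden, that is, charged $\pi=+\infty$. Truthful play is a best response to this protocol and gives $J_l=\Vc$.
\end{theorem}

\begin{proof}
{\it Lower bound.} Take protocols and $\varepsilon_j$-best responses with $\varepsilon_j\to0$ and $J_l\to\Vc$. By (A1), the controls $u_l$ are bounded in mean square. By uniform convexity of $J_f$, replacing $u_f$ by the best action changes $J_l$ by $O(\sqrt{\varepsilon_j})$. The sensitivities are bounded in $L^2$, so a subsequence converges weakly. Its limit is in $\mathcal D$ by Theorem \ref{nec}. Now \eqref{lower} and weak lower semicontinuity give $\Vc\geq\Vf+\mathcal L(\Pi^*)$.

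{\it Attainment.} For each continuous $r$, the linear equations \eqref{psi}, \eqref{opt} have a unique solution on $[0,T)$. Under truthful play, put $q=\Pi^*x+\psi$. Then $q(0)=L(0)x_0$ and
\begin{equation}\label{closed}
\begin{aligned}
dx&=\big[Ax-Mq+B_l\overline u(t,x,q)\big]dt+\sigma dW,\\
dq&=-(A^\top q+Q_fx)dt+\Pi^*\sigma dW .
\end{aligned}
\end{equation}
By Lemma \ref{det}, the derivative of $\mathcal V$ along the drift of \eqref{closed} is $-\ell_l$. For $t<T$, It\^o's formula gives
\begin{align*}
&\E\int_0^t\ell_l\,ds+\E\mathcal V(t;x(t),q(t))\\
&\quad=\ip{K(0)x_0}{x_0}+\int_0^t\big[\tr(\sigma^\top K\sigma)+|\Sigma^{-1/2}(\Pi^*-L)\sigma|^2\big]ds
\leq\Vf+\mathcal L(\Pi^*).
\end{align*}
Hence $u_l\in L^2_{\mathcal F}$. So $(x,q)$ extends continuously to $T$ with a square-integrable supremum, and \eqref{pay} is integrable.

Moreover, $\E|\Sigma^{-1/2}(q-Lx)|^2$ stays bounded, while $\Sigma\to0$ and $L\to G_f$ as $t\uparrow T$. Thus $q(T)=G_fx(T)$, which means $\psi(T)=0$. Truthful play is therefore admissible, and it is a best response by Theorem \ref{suf}. Letting $t\uparrow T$ gives $J_l\leq\Vf+\mathcal L(\Pi^*)$.
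\end{proof}

\begin{Remark}
Favourable tie-breaking is not needed to approach $\Vc$. Let $\dot\Pi_\rho+\Ric(\Pi_\rho)=\rho I$, $\Pi_\rho(T)=G_f$. Choose $\rho>0$ on $[0,T)$ small, and decaying so fast at $T$ that $\mathcal L(\Pi_\rho)<\infty$. Run the same protocol with $(1-\lambda)\Pi^*+\lambda\Pi_\rho$. Then $d\Delta\geq\lambda\rho I\,dt$, so truthful play is the only best response by \eqref{score}. Its cost tends to $\Vc$ as $\lambda\downarrow0$.
\end{Remark}

Next we characterize the two extreme cases. Let $\widehat J_i(u_l)$ be the cost of player $i$ when the follower takes the best action against $u_l\in L^2_{\mathcal H}$. These are continuous convex quadratic functionals. Let $u_l^\circ$ be the optimal deterministic control, and define the marginal costs $\xi_f,\xi_l\in L^2_{\mathcal H}$ by
\[
\widehat J_i(u_l^\circ+v)=\widehat J_i(u_l^\circ)+2\E\int_0^T\ip{\xi_i}{v}dt+O(\|v\|^2).
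\]
The stationarity condition of \cite{SW} is $\E\xi_l=0$. For deterministic $v\in L^2(s,T)$, put
\[
Z_i(s,v)=\E_s\int_s^T\ip{\xi_i}{v}dt .
\]

\begin{theorem}\label{ends}
Let (A1)--(A3) hold.

{\rm(i)} $\Vc=\Vf$ if and only if, on $[0,T]$, the matrix $L$ is symmetric and
\begin{equation}\label{noloss}
LB_lR_l^{-1}(B_l^\top K+S_l)-\Sigma MK\geq0 .
\end{equation}

{\rm(ii)} $\Vc=\Vd$ if and only if
\begin{equation}\label{cov}
\operatorname{Cov}\big(Z_f(s,v),Z_l(s,v)\big)\leq0\quad\text{for all }s\in(0,T),\ v\in L^2(s,T).
\end{equation}
If \eqref{cov} fails, a protocol with one real message beats $u_l^\circ$.
\end{theorem}

\begin{proof}
(i) By \eqref{formula}, equality holds exactly when $L\in\mathcal D$. We have $L(T)=G_f$. The lower left block of \eqref{big} says that $\dot L+LA+A^\top L+Q_f-LML$ equals the matrix in \eqref{noloss}.

(ii) Suppose \eqref{cov} fails at $(s,v)$. At time $s$, let the follower name a real number $\rho$. The leader uses $u_l^\circ+\varepsilon\rho v1_{[s,T]}$ and charges $\varepsilon\rho^2$, up to a constant. The follower then minimizes
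\[
\varepsilon\E[2\rho Z_f+\rho^2]+\varepsilon^2b(\rho)
\]
over square-integrable $\mathcal H_s$-measurable $\rho$, where $b$ is a bounded nonnegative quadratic form. The unique minimizer is $\rho=-Z_f+O(\varepsilon)$. Since $\E Z_l=0$, the leader's cost is
\[
\Vd-2\varepsilon\operatorname{Cov}(Z_f,Z_l)+O(\varepsilon^2),
\]
which is less than $\Vd$ for small $\varepsilon>0$.

Conversely, assume \eqref{cov}. The centered state $\check x$ under $u_l^\circ$ satisfies $d\check x=\widetilde A\check xdt+\sigma dW$. Let $\dot{\mathcal P}+\mathcal P\widetilde A+\widetilde A^\top\mathcal P+Q_l=0$, $\mathcal P(T)=G_l$. Differentiating the costs with the help of \eqref{best} gives
\begin{gather*}
\xi_f-\E\xi_f=\Gamma^\top\check x,\\
\xi_l(t)=(B_l^\top\mathcal P+S_l)\check x(t)-\Gamma(t)^\top\int_0^t\Phi(t,\tau)(M\mathcal P\check x)(\tau)d\tau .
\end{gather*}
In particular $\xi_l^\flat(t,s)$ is continuous on $s\leq t$. For $t\geq s$ put
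\begin{gather*}
k(t,s)=\E[\xi_l(t)\check x(s)^\top]=\int_0^s\xi_l^\flat(t,\tau)\sigma(\tau)^\top\Phi(s,\tau)^\top d\tau,\\
\alpha_f(v)=\int_s^T\Phi(t,s)^\top\Gamma(t)v(t)dt,\qquad \alpha_l(v)=\int_s^Tk(t,s)^\top v(t)dt .
\end{gather*}
Then \eqref{cov} reads $\ip{\alpha_f(v)}{\alpha_l(v)}\leq0$, and $\alpha_f$ is onto by (A3). Adding to $v$ arbitrary multiples of an element of $\ker\alpha_f$ shows that $\ker\alpha_f\subset\ker\alpha_l$. So there is a matrix $\Lambda(s)$ with
\[
k(t,s)=\Gamma(t)^\top\Phi(t,s)\Lambda(s),\qquad \Lambda+\Lambda^\top\leq0 .
\]
The formula $\Lambda(s)=\mathcal G(s)^{-1}\int_s^T\Phi(t,s)^\top\Gamma(t)k(t,s)dt$ shows that $\Lambda\in C^1[0,T)$ and $\Lambda(0)=0$. Differentiating in $s$ gives
\[
\xi_l^\flat(t,s)\sigma(s)^\top=\Gamma(t)^\top\Phi(t,s)E(s),\qquad E:=\dot\Lambda-\widetilde A\Lambda-\Lambda\widetilde A^\top .
\]

Let $u_l^*$ be the control under truthful play in Theorem \ref{main}. By \eqref{closed} its sensitivity is $\Pi^*=P_f-U$, so \eqref{sens} gives
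\[
\E\int_0^T\ip{\xi_l}{u_l^*-u_l^\circ}dt=-\int_0^T\tr(UE)ds .
\]
For $t<T$, integration by parts and \eqref{U} yield
\[
-\int_0^t\tr(UE)ds=-\tr\big(U(t)\Lambda(t)\big)-\int_{(0,t]}\tr(\Lambda\,d\Xi)\geq0 .
\]
Let $t\uparrow T$. By convexity, $\Vc=\widehat J_l(u_l^*)\geq\widehat J_l(u_l^\circ)=\Vd$.
\end{proof}

\begin{Remark}\label{mult}
The symmetry in (i) is an integrability condition, of the kind found in static problems by Jehiel and Moldovanu \cite{JM}. In (ii), the proof that failure of \eqref{cov} implies $\Vc<\Vd$ uses only that $\widehat J_f,\widehat J_l$ are continuous convex quadratic functionals. That implication therefore also applies to \eqref{fund}.
\end{Remark}

Finally we remove the payments. With $z=(x,q)$, the dynamics in \eqref{H} are $\dot z=\mathbf Hz+\mathbf bu_l$, where
\[
\mathbf H=\begin{pmatrix}A&-M\\-Q_f&-A^\top\end{pmatrix},\qquad \mathbf b=\begin{pmatrix}B_l\\0\end{pmatrix}.
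\]

\noindent{\bf (A4)}\quad The data do not depend on $t$ or $T$. The matrix $Q_f$ and the form $\ell_l$ are positive definite. The pairs $(A,B_f)$ and $(\mathbf H,\mathbf b)$ are controllable.
\medskip

This implies (A3). It also makes the cost $\ell_l$ observable for $z$: if $x=u_l=0$ on an interval, then $B_f^\top q=0$ and $\dot q=-A^\top q$, so $q=0$. We use two standard facts of regulator theory \cite{KS}.
\begin{itemize}
\item With a free endpoint, $\min\int_0^\tau\ell_ldt=\ip{\mathbf K_\tau z(0)}{z(0)}$, where $0<\mathbf K_\tau\uparrow\mathbf K$ as $\tau\to\infty$. The limit $\mathbf K$ is the stabilizing solution of the algebraic Riccati equation, and its optimal gain $\mathbf F$ makes $\mathbf H+\mathbf b\mathbf F$ Hurwitz.
\item As $T-t\to\infty$, $P_f(t)$ converges exponentially to a matrix $P_\infty$ such that $\Ric(P_\infty)=0$ and $\widetilde A_\infty=A-MP_\infty$ is Hurwitz.
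\end{itemize}
Let $\mathcal P_\infty\widetilde A_\infty+\widetilde A_\infty^\top\mathcal P_\infty+Q_l=0$, and define $v_{\rm det}=\tr(\sigma^\top\mathcal P_\infty\sigma)$ and
\begin{equation}\label{sdp}
v_{\rm com}=\min_{\Pi\in\mathbb S^n,\ \Ric(\Pi)\geq0}\mathcal J(\Pi),\qquad
\mathcal J(\Pi)=\tr\left[\binom{\sigma}{\Pi\sigma}^{\!\top}\mathbf K\binom{\sigma}{\Pi\sigma}\right].
\end{equation}
By Schur complements, \eqref{sdp} is a semidefinite program.

\begin{theorem}\label{long}
Let (A1), (A2), (A4) hold. Then
\[
\lim_{T\to\infty}\frac{\Vn}{T}=\lim_{T\to\infty}\frac{\Vc}{T}=v_{\rm com}<v_{\rm det}=\lim_{T\to\infty}\frac{\Vd}{T}.
\]
\end{theorem}

\begin{proof}
Constants in this proof do not depend on $T$. Under a deterministic control, the centered state solves $d\check x=\widetilde A\check xdt+\sigma dW$. For $u_l=0$ the cost of the mean is $O(1)$. Hence $\Vd/T\to v_{\rm det}$.

{\it Step 1. Strict inequality.} From $z=(x,P_\infty x)$, the control $u_l=0$ has infinite-horizon cost $\ip{\mathcal P_\infty x}{x}$. So $v_{\rm com}\leq\mathcal J(P_\infty)\leq v_{\rm det}$.

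Suppose $\mathcal J(P_\infty)=v_{\rm det}$. Since $\sigma$ is invertible, $u_l=0$ is then optimal from every such $z$. Write $(y,p)=\mathbf Kz=(Y_1x,Y_2x)$, so that $\mathcal P_\infty=Y_1+P_\infty Y_2$. The adjoint equation $\dot p=Ap+My$ gives $Y_2\widetilde A_\infty=AY_2+MY_1$, that is,
\[
Y_2\widetilde A_\infty-\widetilde A_\infty Y_2=M\mathcal P_\infty .
\]
The left side has trace zero. The right side has positive trace, because $\mathcal P_\infty>0$ and $M\geq0$ is nonzero. This is a contradiction.

{\it Step 2. Lower bound.} Fix $\tau>0$, and define $\mathcal J_\tau$ as in \eqref{sdp} with $\mathbf K_\tau$ in place of $\mathbf K$. For $t\leq t_2:=T-\tau$ we have $\mathcal V(t;z)\geq\ip{\mathbf K_\tau z}{z}$. Theorem \ref{main} gives
\[
\int_0^{t_2}\mathcal J_\tau(\Pi^*)dt\leq\Vc\leq CT .
\]
Thus $\int_0^{t_2}|\Pi^*|^2dt\leq CT$, and $|\Pi^*(t_1)|\leq C\sqrt T$ for some $t_1\in(0,1)$. Also $\Pi^*(t_2)\leq P_f(t_2)\leq CI$.

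The average $\overline\Pi$ of $\Pi^*$ over $[t_1,t_2]$ is bounded in $T$. Jensen's inequality and \eqref{RI} give
\[
\Ric(\overline\Pi)\geq-CT^{-1/2}I,\qquad (t_2-t_1)\mathcal J_\tau(\overline\Pi)\leq\Vc .
\]
Hence $\liminf\Vc/T\geq\min_{\Ric(\Pi)\geq0}\mathcal J_\tau(\Pi)$. Since $\mathbf K_\tau\geq(1-o(1))\mathbf K$, the right side tends to $v_{\rm com}$ as $\tau\to\infty$.

{\it Step 3. A protocol without payments.} Fix $\Pi_0\in\mathbb S^n$ with $\Ric(\Pi_0)>0$. Since $\Ric$ is concave and $\Ric(0)=Q_f>0$, such matrices are dense in the feasible set of \eqref{sdp}. So it suffices to prove $\limsup\Vn/T\leq\mathcal J(\Pi_0)$.

The matrix $U=P_\infty-\Pi_0$ satisfies $U\widetilde A_\infty+\widetilde A_\infty^\top U=-\Ric(\Pi_0)-UMU<0$, so $U>0$. Choose $\tau$, independent of $T$, such that $P_f(T_1)>\Pi_0$ for $T_1=T-\tau$. Put $\Pi=\Pi_0$ on $[0,T_1)$ and $\Pi=P_f$ on $[T_1,T]$. Then $\Pi\in\mathcal D$. The measure $d\Delta$ has density $\Ric(\Pi_0)>0$ before $T_1$, has a positive definite atom at $T_1$, and vanishes afterwards.

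Given a continuous report on $[0,T_1]$, solve \eqref{psi} with $\psi_0=0$ and with the control
\[
u^0(t)=\begin{cases}\mathbf F\binom{r(t)}{\Pi_0r(t)+\psi(t)},&t<T_1,\\[3pt]
\Gamma(t)^\top\Phi(t,T_1)\mathcal G(T_1)^{-1}\psi(T_1),&t\geq T_1.\end{cases}
\]
This ensures $\psi(T)=0$. Compute $\pi$ from \eqref{pay} with $u^0$. It is known at time $T_1$ and will serve only as a score.

Mark by a star the outcome of truthful play against $u^0$, and choose $c$ so that $\E\pi^*=0$. Before $T_1$, the pair $z^*=(x^*,\Pi_0x^*+\psi^*)$ is a stable Ornstein--Uhlenbeck process with noise matrix $\binom{\sigma}{\Pi_0\sigma}$. Its covariances decay exponentially. Therefore
\begin{equation}\label{ou}
J_l^*=T\mathcal J(\Pi_0)+O(1),\qquad \operatorname{Var}\pi^*\leq CT .
\end{equation}

For $v\in L^2(T_1,T)$, let $(x_v,q_v)$ solve \eqref{H} with $u_l=v$ and $x_v(T_1)=0$. Put $a_v=-R_f^{-1}B_f^\top q_v$, and extend $v,x_v,a_v$ by zero to $[0,T_1)$. Since $Q_f>0$ and $B_l\neq0$, we can fix $v$, depending only on $t-T_1$, with $\mathcal Q(x_v,a_v)=1$. At time $T_1$ the leader publicly draws a fair sign $\theta$. She charges nothing and uses
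\begin{equation}\label{burn}
u_l=u^0+\theta\sqrt{\pi^+}\,v .
\end{equation}

{\it Step 4. The follower's responses.} Take any admissible strategy for \eqref{burn}. The report is a function of $(W,\zeta)$, so $u^0\in L^2_{\mathcal H}$ and $\E\pi^+<\infty$. Put
\[
(x',u_f')=(x,u_f)-\theta\sqrt{\pi^+}\,(x_v,a_v).
\]
Then $x'$ is the state under $(u^0,u_f')$. Let $J_f'=\E\mathcal Q(x',u_f')$. It\^o's formula gives
\[
\mathcal B\big((x',u_f'),(x_v,a_v)\big)=\ip{q_v(T_1)}{x'(T_1)}+\int_{T_1}^T\ip{q_v}{B_lu^0dt+\sigma dW}.
\]
This quantity and $\pi$ are functions of $(W,\zeta)$, hence independent of $\theta$. The cross term in $J_f$ therefore vanishes. Applying Theorem \ref{suf} to $(r,u^0,u_f')$, we find
\begin{equation}\label{key}
J_f=J_f'+\E\pi^+=J_f^*+\E D+\E\pi^- .
\end{equation}
If $(r,u_f')$ is truthful play, this is at most $J_f^*+C\sqrt T$ by \eqref{ou}. So every $1$-best response satisfies
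\begin{equation}\label{small}
J_f\leq J_f^*+C\sqrt T,\qquad \E D\leq C\sqrt T .
\end{equation}

Put $e=x'-r$, $q'=\Pi x'+\psi$ and $\delta=u_f'+R_f^{-1}B_f^\top q'$. By the properties of $d\Delta$,
\[
\int_0^{T_1}|e|^2dt+|e(T_1)|^2+\int_0^T|\delta|^2dt\leq CD .
\]
Before $T_1$, the difference $w=(x',q')-z^*$ solves
\[
\dot w=(\mathbf H+\mathbf b\mathbf F)w-\mathbf b\mathbf F\binom{e}{\Pi_0e}+\binom{B_f\delta}{\Ric(\Pi_0)e+\Pi_0B_f\delta},\qquad w(0)=0 .
\]
Use the norm given by $\|(x,u_f,u_l)\|^2=\E[\int_0^T(|x|^2+|u_f|^2+|u_l|^2)dt+|x(T)|^2]$. Stability on $[0,T_1)$, the bound on $e(T_1)$, and Gronwall's lemma on the last interval of length $\tau$ give
\[
\|(x',u_f',u^0)-(x^*,u_f^*,u_l^*)\|^2\leq C\E D\leq C\sqrt T .
\]
The starred outcome has norm $O(\sqrt T)$, so $|J_f'-J_f^*|\leq CT^{3/4}$. By \eqref{key} and \eqref{small}, $\E\pi^+\leq CT^{3/4}$. The actual outcome $(x,u_f,u_l)$ is thus within $CT^{3/8}$ of the starred one. Hence every $1$-best response gives
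\[
J_l\leq T\mathcal J(\Pi_0)+CT^{7/8}.
\]
Together with $\Vc\leq\Vn$ and Step 2, this proves the theorem.
\end{proof}

\begin{Remark}
For $n=1$, the solution of \eqref{sdp} is the full-information sensitivity $-\mathbf K_{12}/\mathbf K_{22}$, truncated to the interval between the two roots of the follower's algebraic Riccati equation.

For instance, take $A=0$, $B_f=B_l=Q_f=R_f=\sigma=1$ and $\ell_l=x^2+(u_l-2x)^2$. Then $\mathcal J(\Pi)=1+(\Pi-2)^2$, and the constraint is $|\Pi|\leq1$. The unconstrained minimum is $1$, while $v_{\rm com}=2$ and $v_{\rm det}=5/2$. Here the incentive constraint binds, yet communication helps.
\end{Remark}

\section{Applications to pension fund insurance problem}

We first consider Example 1.1 with additive risk, and then with its original noise.

\begin{theorem}
Let the costs be \eqref{fundcost}, and let $\overline\sigma>0$.

{\rm(i)} If the noise term in \eqref{fund} is replaced by $\overline\sigma dW$, then $\Vc=\Vf$.

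{\rm(ii)} For \eqref{fund} itself, $\Vc<\Vd$, provided that under the optimal deterministic control $\operatorname{Var}F(s)>0$ for some $s<T$.
\end{theorem}

\begin{proof}
(i) Multiply the state and both controls by $e^{-\beta t/2}$. Then $A=\mu-\beta/2$, $\sigma=\overline\sigma e^{-\beta t/2}$, $S_l=0$, and all other coefficients equal $1$. So (A1)--(A3) hold. From \eqref{big},
\[
\dot L+2AL+1-L^2=(L-\Sigma)K,\qquad \dot\Sigma+2(A-L)\Sigma+L^2=0 .
\]
The difference $d=L-\Sigma$ satisfies $\dot d+(2A-K-2L)d+1=0$ and $d(T)=1$. Hence $d>0$. Condition \eqref{noloss} reads $dK\geq0$, and it holds.

(ii) Put $w=e^{-\beta t}$, $\widetilde R=w+P_f$, $\Theta=-(1+\overline\sigma)P_f/\widetilde R$, $\widetilde A=\mu+\Theta$ and $\widetilde C=\overline\sigma+\Theta$. Let $\Phi$ be the transition function of $\widetilde A$. Here $P_f,\mathcal P>0$ solve
\[
\dot P_f+(2\widetilde A+\widetilde C^2)P_f+w(1+\Theta^2)=0,\qquad
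\dot{\mathcal P}+(2\widetilde A+\widetilde C^2)\mathcal P+w=0,
\]
with terminal values $w(T)$.

We use the following formulas from \cite[Section 2]{SW}, where $\check F=F-\E F$. Against a deterministic $u_l$, the follower has costate $P_fF+\varphi$ and action $\Theta F-\varphi/\widetilde R$, with $-\dot\varphi=\widetilde A\varphi+P_fu_l$ and $\varphi(T)=0$. The leader's adjoint pair $(y,z)$ satisfies $y-\E y=\mathcal P\check F$ and $z-\E z=\mathcal P\widetilde C\check F$.

The marginal cost $\xi_f$ is the follower's costate. So
\[
Z_f(s,v)-\E Z_f(s,v)=\alpha_f(v)\check F(s),\qquad \alpha_f(v)=\int_s^T\Phi(t,s)P_f(t)v(t)dt .
\]
Take $v_0\in L^2(s,T)$ with $\alpha_f(v_0)=0$, and perturb $u_l^\circ$ by $\check F(s)v_0$. Then $\varphi$ is unchanged before $s$. After $s$ it changes by $\check F(s)\varphi_0$, where $\varphi_0(t)=\int_t^T\Phi(\tau,t)P_fv_0\,d\tau$. This change has no martingale part, so the formula for the action remains valid. Duality with $(y,z)$ and Fubini's theorem give
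\begin{align*}
\E[\check F(s)Z_l(s,v_0)]&=\E\int_s^T\check F(s)\big[yv_0-(y+z)\varphi_0/\widetilde R\big]dt\\
&=\operatorname{Var}F(s)\int_s^T\Phi(t,s)P_f(t)v_0(t)h(t)dt,
\end{align*}
where
\[
h(t)=\frac{\mathcal P(t)}{P_f(t)}-\int_s^t\frac{\mathcal P(1+\widetilde C)}{\widetilde R}d\tau .
\]
Since $\Theta(T)=-(1+\overline\sigma)/2$, we have
\[
\dot h(T)=\frac{(1+\overline\sigma)^2}{4}-\frac{1+\overline\sigma}{4}>0 .
\]
So $h$ is not constant, and we can choose $v_0\in\ker\alpha_f$ with $\E[\check F(s)Z_l(s,v_0)]\neq0$. Take $v$ with $\alpha_f(v)=1$. The covariance in \eqref{cov} at $v+\lambda v_0$ is a nonconstant affine function of $\lambda$. Hence \eqref{cov} fails, and Remark \ref{mult} applies.
\end{proof}

With additive risk and mean-zero payments, an employer who never sees the account thus does as well as the fully informed open-loop leader. In the original model, with a random fund, one question and a mean-zero fee already improve on the deterministic schedule.

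\section{Conclusion}

Under (A1)--(A3), we have found the best protocol for a leader who observes only what the follower chooses to tell her. She projects her full-information sensitivity onto the solutions of the follower's Riccati inequality. A deterministic control is optimal exactly when the two players' forecast marginal costs are never positively correlated in the sense of \eqref{cov}. Under (A4) it is strictly suboptimal on all sufficiently long horizons, even without payments.

Two problems remain open. One is the exact value of $\Vn$ on a fixed horizon. The other is the optimal protocol under multiplicative noise, for which we have only a sufficient condition for communication to help.

\end{document}
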